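# Almost Sure Convergence of Discrete SPSA on Convex Loss Functions Is Undecidable in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The middle point discrete simultaneous perturbation stochastic approximation (DSPSA) algorithm is known to converge under an inner product condition that is only sufficient. We ask whether some finite test can tell exactly when it converges. We show that none can, in any sufficiently large fixed dimension. This holds even for polyhedral convex losses with a unique known minimizer, standard power-law gains, and independent Gaussian measurement noise. From a Turing machine we compute such a loss on which the iterates either converge almost surely or almost surely reach distance one from the minimizer infinitely often. It is undecidable which case occurs. Moreover, no computable function of the size of the loss bounds the settling time of the convergent instances.**

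*Keywords*—**Discrete optimization; SPSA; convex loss; almost sure convergence; undecidability.**

## I. Introduction

Many design problems have integer parameters and a loss that can be observed only with noise. Before spending a simulation budget on an iterative method, one would like to know whether the method converges on the loss at hand. For the continuous stochastic subgradient method, convexity essentially settles the matter. This paper shows how differently a lattice method can behave.

Wang and Spall [14] adapted the SPSA algorithm of [12] to the integer lattice. Their algorithm, DSPSA, measures the loss at two opposite vertices of the unit cube containing the current iterate. They prove almost sure (a.s.) convergence when the mean step always makes an acute angle with the direction to the minimizer. This is their condition (v). They also report good performance on a loss that violates it. Wang [13] gives finite-sample error bounds and stresses that (v) is only sufficient. Ding et al. [4] apply DSPSA to a discrete convex problem in communications.

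Our question is whether (v) can be replaced by a checkable condition that is also necessary. The middle point construction makes this look plausible. Near a minimizer, DSPSA sees only a table of $3^p$ loss values, and its mean step takes only $2^p$ values. The mean step also has a discrete potential (Section II.A).

Nevertheless, we prove that no such condition exists for polyhedral convex losses in large fixed dimension, under power-law gains and Gaussian noise. The proof builds on known simulations of Turing machines by deterministic systems [1], [2], [11], and it overcomes two further obstacles. First, we show that with auxiliary coordinates, DSPSA on a convex loss can follow any rational velocity field that depends only on signs. Second, we show that an infinite computation can survive the noise, and that the noise itself starts this computation infinitely often.

Section II gives a motivating example and the assumptions. Section III states and proves the results. Section IV compares them with earlier work, and Section V concludes.

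## II. Problem Formulation

### A. Motivation: Two Dimensional Case

The mean gradient estimate $g$ of DSPSA is constant on each unit cell. Its $l$th component is the average increment of the loss $L$ along the edges of the cell in direction $l$. Let $\bar L(\theta)$ be the average of $L$ over the vertices of the cell of $\theta$. Then

$$g_l(\theta)+g_l(\theta+\mathbf e_l)=2\,[\bar L(\theta+\mathbf e_l)-\bar L(\theta)].$$

Thus, whenever the flow of $-g$ passes through a facet, $\bar L$ decreases.

Sliding along a facet, in the sense of [5], escapes this constraint. Take $\theta=(x,v)$ and $L=(W-2x)v^++b|v|$ on $\{-1,0,1\}^2$, where $W>2$, $b>0$ and $v^+=\max(v,0)$. For $0<x<1$, we have $g=(-1,\,W-1+b)$ above the line $v=0$ and $g=(0,-b)$ below it. Informally, $v$ is held near zero and is positive for a fraction $b/(W-1+2b)$ of the time. Then $x$ advances at that speed, although $L$ is constant on the line.

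We will program the speed by letting $b$ depend on other coordinates. The difficulty is to do this while keeping $L$ convex.

### B. Basic Algorithm and Assumptions

Let $\pi(\theta)=\lfloor\theta\rfloor+\mathbf 1_p/2$, and let $y=L+\varepsilon$ denote a measurement. From a deterministic initial guess $\hat\theta_0$, DSPSA iterates

$$\hat g_k=\big[y(\pi(\hat\theta_k)+\tfrac12\Delta_k)-y(\pi(\hat\theta_k)-\tfrac12\Delta_k)\big]\Delta_k,\qquad \hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k .$$

The $\Delta_k$ are independent and uniform on $\{\pm1\}^p$. We assume throughout:

(A1) $a_k=a/(k+1+A)^\alpha$, with $a>0$, $A\ge0$ and $1/2<\alpha\le1$.

(A2) The measurement errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the $\Delta_k$.

The conditional mean of $\hat g_k$ is $g(\hat\theta_k)$, where

$$g_l(\theta)=2^{1-p}\sum_z\,[L(z+\mathbf e_l)-L(z)]. \tag{1}$$

The sum runs over $z\in\lfloor\theta\rfloor+\{0,1\}^p$ with $z_l=\lfloor\theta_l\rfloor$.

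Call $L$ *admissible* if it is the maximum of finitely many affine functions with rational coefficients, $L(0)=0$, and $L(\theta)\ge\|\theta\|_1$. Such a loss is convex and Lipschitz, and its unique minimizer is $0$. Norms without a subscript are maximum norms. We set $\operatorname{sgn}0=1$, and $\operatorname{sat}$ denotes componentwise truncation to $[0,1]$.

Put $\tau_k=a_0+\dots+a_{k-1}$, and let $\theta(t)=\hat\theta_k$ for $\tau_k\le t<\tau_{k+1}$. Define $Z$ by

$$\theta(t)=\hat\theta_0-\int_0^tg(\theta(u))\,du+Z(t).$$

The *noise level* on an interval $I$ is $\nu(I)=\sup_{t,t'\in I}\|Z(t')-Z(t)\|$. It also bounds the jumps of $\theta$ within $I$.

For admissible $L$, the sequence $Z(\tau_k)$ is a martingale whose increments have conditional variance $O(a_k^2)$. Also $Z(t)-Z(\tau_k)=O(a_k)$ on $[\tau_k,\tau_{k+1})$. Martingale convergence and Kolmogorov's inequality therefore give

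$$\nu([t,\infty))\to0\ \text{ a.s.},\qquad P\{\nu([t,t+T])>\eta T\mid\text{past}\}\le\frac{Ca_k}{\eta^2T}. \tag{2}$$

In the second statement, $0<\eta\le1$, the time $t\ge\tau_k$ is a stopping time, and $T>0$ is known at time $t$.

## III. Convergence Properties

A Turing machine is *mortal* if it halts from every state and every content of its two-way infinite tape. By compactness, the runs of a mortal machine have bounded length. Hooper [8] proved that no algorithm decides whether a given Turing machine is mortal.

**Theorem 1.** There is an integer $p_0$ such that, for every $p\ge p_0$, one can compute from any Turing machine $\mathcal T$ an admissible loss on $\mathbb R^p$ with the following properties. Under (A1) and (A2), for every initial guess:

(a) If $\mathcal T$ is mortal, then $\hat\theta_k\to0$ a.s.

(b) If $\mathcal T$ is not mortal, then $\limsup_k\|\hat\theta_k\|=1$ a.s.

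(c) In both cases, $\liminf_k\|\hat\theta_k\|/a_k<\infty$ a.s.

The proof occupies Subsections A–D.

### A. Convex Losses with Prescribed Dynamics

Write $\theta=(x,v)$ with $x\in\mathbb R^q$. Let $s=\operatorname{sgn}x$, and let $d(\theta)$ be the distance from $\theta$ to $[-1,1]^q\times\{0\}$. Fix a field $F:\{\pm1\}^q\to\mathbb Q^q$, a tolerance $\delta$ and a constant $C$.

We say that $x$ *follows $F$ with error $e$* on an interval if $\|x\|\le1+e$ there and the following holds. For every $i$ and all $t<t'$ in the interval, the quantity

$$D=x_i(t')-x_i(t)-\int_t^{t'}F_i(s(u))\,du$$

satisfies:

(P1) $|D|\le C(t'-t)+e$.

(P2) $D\le\delta(t'-t)+e$ if $x_i>-1$ on $[t,t')$, and $D\ge-\delta(t'-t)-e$ if $x_i<1$ on $[t,t')$.

(P3) $|D|\le e$ if $\|x\|<1$ and $F_i(s(\cdot))$ is constant on $[t,t')$.

The absence of $\delta$ from (P3) will permit computation with unlimited precision.

**Theorem 2.** Given positive integers $q,\Gamma$ and a rational $\delta\in(0,1)$, there is $p_0$ with the following property. Let $p\ge p_0$, and suppose every nonzero $|F_i(s)|$ lies in $[2\delta,\Gamma]$. Then one can compute an admissible $L$ for which there are $C,e_0>0$ such that, on every sample path and every interval $I$ starting at $t_0$:

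(a) $d(\theta(t))\le\big(d(\theta(t_0))-(t-t_0)\big)^++2\nu(I)$ for $t\in I$.

(b) If $\bar e=\nu(I)+d(\theta(t_0))\le e_0$, then $x$ follows $F$ on $I$ with error $C\bar e$.

*Proof. Step 1: the table.* Use auxiliary coordinates $v_{i\kappa j}$ with $1\le i\le q$, $\kappa=\pm1$ and $1\le j\le N$, so that $p_0=q+2qN$. Any further coordinates are also included in $v$. Put

$$\gamma=1+12q,\qquad W=\frac{4N}{\gamma+\Gamma},\qquad \psi=\frac{15}{W(W-15)},$$

$$Q_{i\kappa}(s)=\gamma+\Gamma+\frac\kappa2\big(F_i(s)+\gamma s_i\big),\qquad b_{i\kappa}(s)=\frac{(W-\kappa s_i)\,Q_{i\kappa}(s)}{N-2Q_{i\kappa}(s)}.$$

As $N\to\infty$, we have $b_{i\kappa}\to4Q_{i\kappa}/(\gamma+\Gamma)\in[2,6]$ uniformly in $F$, and $N\psi\to0$. Fix $N$, depending only on $q,\Gamma,\delta$, so that $W>15$, $1\le b_{i\kappa}\le7$ and $28N\psi\le\delta/2$. Then

$$b_0(s):=\gamma-1-\sum_{i,\kappa}(b_{i\kappa}(s)-1)\ge0.$$

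On $\{-1,0,1\}^p$, define

$$\begin{aligned}L_0(\theta)={}&\|\theta\|_1+\sum_{i,\kappa,j}(W-2\kappa x_i)\,v_{i\kappa j}^+\\&+2^{q-1}\sum_{s\in\{\pm1\}^q}1\{x=s\}\Big[b_0(s)+2^N\sum_{i,\kappa}\big(b_{i\kappa}(s)-1\big)\prod_{j=1}^N|v_{i\kappa j}|\Big].\end{aligned}$$

Let $\theta^c$ be the truncation of $\theta$ to $[-1,1]^p$. On $\mathbb Z^p$, set

$$L(\theta)=L_0(\theta^c)+K\|\theta-\theta^c\|_1,$$

where the integer $K$ is chosen below. Write $K_0=\max L_0$.

*Step 2: convexity.* The table $L_0$ is a sum of terms, each a nonnegative affine function times the indicator of a face of $[-1,1]^p$. Each such term is convex on the cube. Indeed, it attains its minimum off the face, and a proper convex combination lies in the face only if all its constituents do.

Hence $L_0$ agrees with its polyhedral lower convex envelope at all $3^p$ points. At each of them, linear programming yields a rational subgradient $u$. Require $K\ge2(K_0+\|u\|_1)$ for all these $u$.

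Fix $z\in\mathbb Z^p$, and let $u$ be the subgradient at $z^c$. Define $w_l=u_l$ if $z_l=0$, $w_l=Kz_l/2$ if $|z_l|=1$, and $w_l=K\operatorname{sgn}z_l$ otherwise. For $\theta\in\mathbb Z^p$,

$$L(\theta)-L(z)-w^T(\theta-z)=L_0(\theta^c)-L_0(z^c)+\sum_lY_l,$$

where $Y_l=K(|\theta_l|-1)^+-K(|z_l|-1)^+-w_l(\theta_l-z_l)$.

If $z_l=0$, then $Y_l\ge-u_l\theta_l^c$. If $z_l\ne0$, then $Y_l\ge0$, and $Y_l\ge K/2$ unless $\theta^c_l=z^c_l$. When $\theta^c$ and $z^c$ agree on the support of $z$, the right side is nonnegative by the subgradient inequality. Otherwise it is nonnegative by the choice of $K$.

So $L$ has a supporting affine function at every lattice point, and those at $z\in\{-2,\dots,2\}^p$ exhaust the list. The maximum of these functions and $\|\theta\|_1$ is an admissible extension of $L$.

*Step 3: the mean step.* By (1), $g_l=K$ if $\theta_l\ge1$, $g_l=-K$ if $\theta_l<-1$, and $|g_l|\le K_0$ otherwise. Each unit step of an auxiliary coordinate away from zero increases $L$ by at least one. Therefore each of $\pm v_l$ and $\pm x_l-1$ has drift at most $-1$ while it is positive. Integrating from the beginning of its current positive excursion, or from $t_0$, proves (a).

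Now let $\theta\in[-1,1)^p$. Put $h_{i\kappa j}=1\{v_{i\kappa j}\ge0\}$ and $G_{i\kappa}=W-\kappa s_i+2b_{i\kappa}(s)$. Write $g_i$ and $g_{i\kappa j}$ for the components of $g$ along $x_i$ and $v_{i\kappa j}$. Formula (1) gives

$$g_i=\gamma s_i-\sum_{\kappa,j}\kappa h_{i\kappa j},\qquad g_{i\kappa j}=G_{i\kappa}h_{i\kappa j}-b_{i\kappa}.$$

Since $b_{i\kappa}/G_{i\kappa}=Q_{i\kappa}/N$ and $Q_{i,1}-Q_{i,-1}=F_i+\gamma s_i$, we obtain the exact identity

$$-g_i-F_i(s)=\sum_{\kappa,j}\frac{\kappa\,g_{i\kappa j}}{G_{i\kappa}}. \tag{3}$$

Note that $G_{i\kappa}$ depends on $s$ only through $s_i$ and $F_i(s)$. Also $|G_{i\kappa}-W|\le15$ and $|g_{i\kappa j}|\le g_{i\kappa j}+14$, so

$$\Big|-g_i-F_i(s)-\frac1W\sum_{\kappa,j}\kappa\,g_{i\kappa j}\Big|\le\frac\delta2+\psi\sum_{\kappa,j}g_{i\kappa j}. \tag{4}$$

*Step 4: following the field.* By (a), $d(\theta)\le2\bar e$ on $I$. Hence $\|v\|<1$ for small $e_0$, and every $g_{i\kappa j}$ has integral $O(\bar e)$ over every subinterval. Property (P1) holds because $g$ is bounded.

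For (P2), cut a subinterval of length $T$ into at most $1+KT$ pieces of length at most $1/K$. On each piece, $x_l$ meets at most one of the sets $[1,\infty)$ and $(-\infty,-1)$. Between its first and last visits to that set it changes by $O(\bar e)$. Its drift is $K$ inward while it is in the set, and at most $K_0$ outward otherwise. Thus the total time with $x\notin[-1,1)^q$ is at most

$$qK_0T/K+O(\bar e)(1+T).$$

At such times, if $x_i>-1$, the upper bound on $-g_i$ in (4) fails by at most $K_1=K_0+\Gamma+2NK_0(1/W+\psi)$. The same holds for the lower bound if $x_i<1$. Choose $K\ge4qK_0K_1/\delta$, and then choose $e_0$ small. Integrating (4) proves (P2).

For (P3), let $F_i=f$ on the subinterval. Wherever $s_i$ is also constant, integrating (3) gives $D=O(\bar e)$. It remains to treat the part between the first and last sign changes of $x_i$. Over this part $x_i$ changes by $O(\bar e)$, which suffices if $f=0$. If $f\ne0$, then $|f|\ge2\delta$, and (P2) shows that this part has length $O(\bar e)$. Again $D=O(\bar e)$. Q.E.D.

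### B. A Computation That Tolerates Decreasing Errors

**Lemma 1.** There are integers $m$ and $B\ge2$ such that from any $\mathcal T$ one can compute a rational affine map $\Phi$ of $\mathbb R^m$ with the following properties. Only two components of $\Phi$ depend on $\mathcal T$, and these are constants in $[1/4,3/4]$. For a distinguished coordinate $\chi$ of $\zeta\in[0,1]^m$:

(a) If $\mathcal T$ is mortal, there is $n_1$ such that every orbit $\zeta_{n+1}=\operatorname{sat}\Phi(\zeta_n)$ has $\chi_n=1$ for some $n\le n_1$.

(b) Otherwise, there are $\zeta^\sharp\in[0,1]^m$ and $\eta_1>0$ such that $\chi_n\le0.1$ along every sequence in $[0,1]^m$ satisfying

$$\|\zeta_0-\zeta^\sharp\|\le\eta_1,\qquad\|\zeta_{n+1}-\operatorname{sat}\Phi(\zeta_n)\|\le\eta_1(2B)^{-n}.$$

*Proof. Step 1: a finite starting configuration.* Store the tape on two stacks. The transitions of $\mathcal T$ become finitely many rules, each changing the state and replacing short prefixes of the stacks. Each rule is injective.

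Introduce an end marker. Wherever a rule pops a symbol, allow a variant that finds the marker instead, leaves it in place, and proceeds as though it had popped that symbol. Also add a new initial state with a rule leading to each old state.

A chain of $n$ rule applications yields a run of $\mathcal T$ of length at least $n-1$: substitute the guessed symbols for the topmost markers. So chains have bounded length if $\mathcal T$ is mortal. Otherwise there is an infinite chain from the *root*, which consists of the initial state and two markers.

Number the rules $1,\dots,\ell$, and perform depth-first search with a history stack and a pointer $j$:

- If $j\le\ell$ and rule $j$ applies, apply it, push $j$ on the history, and set $j=1$.
- If $j\le\ell$ and rule $j$ does not apply, increase $j$ by one.
- If $j=\ell+1$, pop $i$ from the history, undo rule $i$, and set $j=i+1$. Halt if this is impossible.

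If $\mathcal T$ is not mortal, the search from the root never halts.

Suppose $\mathcal T$ is mortal, and consider any finite stretch of the search, begun with arbitrary stack contents. By injectivity, the history above its minimum height always records a valid chain from one fixed configuration. This word therefore has bounded length. The word, followed by the pointer, increases lexicographically at every move. Hence the number of moves is bounded, uniformly over all starting contents.

*Step 2: a fixed interpreter.* Take a fixed multistack machine $U$ whose stacks have bottom symbols that are never popped. Besides ordinary pushes and pops, it has a *reload* instruction. This replaces its program stack by a word $\Pi$, clears its work stacks, and enters a fixed control state.

Let $\Pi$ describe the rules above. The search data are kept on further stacks, in blocks whose length is specified by $\Pi$. After each reload, $U$ performs one move of the search and reloads again. It halts if the search halts or if it meets a malformed block. A move inspects boundedly many blocks, so it takes at most $H$ steps, with $H$ computable from $\mathcal T$.

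If $\mathcal T$ is mortal, the number of reloads in any run of $U$ is uniformly bounded, even with infinite stacks. Otherwise $U$ has an infinite run from a finite configuration, with a reload at least every $H$ steps.

*Step 3: real coding.* As in [11], choose rational maps $\phi_\omega(t)=t/B+o_\omega$, one for each symbol $\omega$, with disjoint images $I_\omega=\phi_\omega([0,1])\subset[1/4,3/4]$. Code a stack $\omega_1\cdots\omega_h$ by $\phi_{\omega_1}\circ\dots\circ\phi_{\omega_h}(t)$, and call $t$ its *tail*. Newly loaded words get tail $1/2$. Treat the control state as a one-letter stack that is loaded at every step. Add a timer that is reset to zero by a reload and otherwise increases by $1/(4H)$, up to one.

Let $\xi$ collect these coordinates. Let $\beta$ consist of the code of $\Pi$ and the number $1/2+1/(4H)$. Each nonhalting combination of top symbols defines a box $\prod_l I_{\omega_l}\times[0,1]$. On this box, a step is a fixed affine function of $(\xi,\beta)$, followed by truncation of the timer. The boxes are disjoint, so these maps extend to a fixed rational continuous piecewise affine map $f(\xi,\beta)$ into the unit cube.

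Choose another such function $\chi(\xi)\in[0,1]$. It equals one outside the boxes and wherever the timer is one. It equals zero on the smaller boxes $\prod_l\phi_{\omega_l}([1/4,3/4])\times[0,1/2]$.

While $\chi<1$, an orbit of $f$ follows a run of $U$ and reloads at least every $4H$ steps. (The stacks are read off by repeatedly inverting the $\phi_\omega$.) In the mortal case, every orbit therefore reaches $\chi=1$ in bounded time.

In the other case, the stacks of the infinite run have height at most $n+h$ at step $n$, for some $h$. An error of size $\eta(2B)^{-n}$ at that step changes a tail by at most $\eta B^h2^{-n}$. Pushes and pops preserve tails. For small $\eta$, all tails therefore stay in $[1/4,3/4]$ and the timer stays below $1/2$, so $\chi=0$ forever.

*Step 4: saturated form.* A continuous piecewise affine function on a cube is a maximum of minima of its affine pieces [9]. For bounded arguments and large $C$,

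$$\max(t,t')=t+C\operatorname{sat}\frac{t'-t}{C},\qquad t=2C\operatorname{sat}\Big(\frac12+\frac t{2C}\Big)-C.$$

So $(f,\chi)$ is the output of a fixed network with some number $J$ of layers, in which each unit is a saturated affine function of the preceding layer. Let the first layer read $\xi$ from the last layer and $\beta$ from two constant units. Updating all units simultaneously defines $\Phi$. For $n\ge1$ we have $\xi_{n+J}=f(\xi_n,\beta)$ and $\chi_{n+J}=\chi(\xi_n)$. This proves (a).

For (b), let $\xi^\sharp$ code the start of the infinite run, with tails $1/2$. Let $\zeta^\sharp$ hold $\beta$ in the constant units, $(\xi^\sharp,0)$ in the last layer, and the values computed from $(\xi^\sharp,\beta)$ in the other layers. Each residue class modulo $J$ then gives a perturbed orbit of the kind treated in Step 3. Hence $\chi_n=O(\eta_1)$ uniformly in $n$. Q.E.D.

Append three coordinates $r,z,w$ to $\zeta$, keeping the letters $m$ and $\Phi$, and set

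$$\Phi_r=\tfrac12,\qquad\Phi_z=4z+3-4\chi-8r,\qquad\Phi_w=16z-1.$$

In $\zeta^\sharp$ put $r=1/2$ and $z=w=1$. The coordinate $z$ will record whether the computation is still running, and $w$ will decide whether its spatial scale expands. The coordinate $r$ will detect when the expansion has been blocked.

### C. The Velocity Field

Let $\Lambda=16B^2$. Choose an integer $M\ge\Lambda$ that bounds $\Lambda\|\Phi\|$ on $[0,1]^m$ for every $\mathcal T$. Put

$$R=10M,\qquad V=10^4M\Lambda,\qquad\lambda(\zeta)=\tfrac12+(\Lambda-\tfrac12)w.$$

The state is $x=(c,X/R)$. It consists of a *clock* $c\in\mathbb R^2$ and four *banks* $X^0,\dots,X^3\in\mathbb R^m$, whose entries we call *registers*.

Let $u_0,\dots,u_3$ be $(1,0),(0,1),(-1,0),(0,-1)$, with indices modulo four. Quadrant $j$ lies between $u_j$ and $u_{j+1}$, and membership is determined by $\operatorname{sgn}c$. In that quadrant, let $h\in\{0,1\}^m$ indicate the nonnegative entries of $X^j$, and prescribe the velocities

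$$\begin{gathered}\dot c=-u_j+\lambda(h)u_{j+1},\qquad\dot X^j=-\mathbf 1_m,\qquad\dot X^{j+1}=\Lambda\Phi(h),\\ \dot X^i=-V\operatorname{sgn}X^i\quad(i=j+2,\ j+3).\end{gathered}\tag{5}$$

Thus one bank is read, one is written, and two are erased.

The nonzero velocities are bounded above and away from zero, uniformly in $\mathcal T$. Apply Theorem 2 to this field with tolerance $\delta/R$, where $\delta$ is small. **This defines the loss in Theorem 1.** We measure registers in the units of $X$ and absorb the factor $R$ into the error $e$. Then (P1)–(P3) hold with tolerance $\delta$, and the boundary for a register is $\pm R$.

Constants in $O(\delta)$ terms below do not depend on $\mathcal T$ or $\delta$. So $\delta$, and hence $p_0$, can be fixed independently of $\mathcal T$. Other constants may depend on the loss, the gains and $\sigma$.

**Lemma 2.** If the error is at most $e$ and $\|c\|\le\rho<1$ on $[t_0,t]$, then

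$$\|X(t)\|\le\big(\|X(t_0)\|-(t-t_0)\big)^++24M\rho+14Me.$$

*Proof.* Consider a register in bank $j$ and an interval of length $T$ on which its sign is constant. Let $T'$ be the time spent in quadrants $j+1$ and $j+2$, where it is erased. The velocity of $u_{j+1}^Tc$ is at least $-\Lambda$ in those quadrants and at least $1/2$ in the others. By (P2),

$$2\rho\ge T/4-2\Lambda T'-e.$$

The change in the absolute value of the register is therefore at most

$$(M+\delta)T-VT'+e\le-T+3MT-VT'+e\le-T+24M\rho+13Me.$$

Start the interval at $t_0$ or at the last sign change, where the register has size at most $e$. Q.E.D.

Suppose $c(t_0)\ne0$ lies in quadrant $j$. The *phase* starting at $t_0$ has *amplitude* $\rho=\|c(t_0)\|$. It ends at the first sign change of the clock coordinate along $u_j$, or at $t_0+2\rho$ if that comes first. Denote its end by $t_1$, and put $\rho'=\|c(t_1)\|$.

**Lemma 3.** There is $\eta_0>0$ such that the following holds whenever the error in a phase is at most $e$, and $e'\ge0$ satisfies $e+e'\le\eta_0\rho$.

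(a) The phase ends in quadrant $j+1$, with $|u_j^Tc(t_1)|\le e$ and $\rho'\ge\rho/3$. During the phase, $\|c\|\le3\Lambda\rho$, and no register grows in absolute value by more than $3M\rho$.

(b) If also $|u_{j+1}^Tc(t_0)|\le e'$, then $t_1-t_0\ge0.9\rho$. Every register of banks $j+2$ and $j+3$ with initial size at most $V\rho/2$ ends with size at most $2e$.

(c) Suppose further that $\|X^{j+1}(t_0)\|\le e'$ and $\|X(t_0)\|\le6.5M$. Put $\zeta=\operatorname{sat}(X^j(t_0)/\rho)$. Then

$$X^{j+1}(t_1)=\Lambda\rho\,(\Phi(\zeta)+\epsilon),\qquad\rho'\le\rho\,(\lambda(\zeta)+\epsilon'),$$

with $\|\epsilon\|,|\epsilon'|\le0.01$. If $\|c\|<1$ during the phase, both relations hold as equalities with $\epsilon,\epsilon'=O((e+e')/\rho)$.

*Proof.* By symmetry take $j=0$. Note that $\rho\le1+e\le1.01$. Before $t_1$, the clock lies in quadrant 0 or 3, where the velocity of $c_2$ is at least $1/2$. By (P2),

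$$c_2(t)\ge\min\{1,\ c_2(t_0)+0.49(t-t_0)\}-2e.$$

So from time $t_0+5e$ until $t_1$, the clock stays in quadrant 0. After a further time $O(e)$ we have $c_1<1$, and both inequalities of (P2) apply to $c_1$. Property (P1) bounds the motion during these initial intervals by $O(e)$. Consequently

$$t_1-t_0=c_1(t_0)(1+O(\delta))+O(e).$$

These two estimates give the location of $c(t_1)$ and the bound $\rho'\ge\rho/3$. The remaining assertions of (a) and (b) follow from (P2) and the velocities (5).

In (c), all registers stay strictly between $-R$ and $R$. After the initial interval, each register of bank 0 has velocity $-1$. It is therefore positive before time $t_0+X^0_l(t_0)$ and negative afterward, apart from an interval of length $O(\delta)\rho+O(e)$ within the phase. Hence

$$\int_{t_0}^{t_1}h\,dt=\rho\zeta+O(\delta)\rho+O(e).$$

The velocities of $X^1$ and $c_2$ are affine in $h$, so (P2) gives the first claim.

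If $\|c\|<1$, use (P3) for $c_1$ and for bank 0. The $O(\delta)$ terms then disappear. After removing at most $m+1$ intervals of length $O(e)$, we are left with at most $m+1$ intervals on which $h$ is constant. Apply (P3) to these and (P1) to the removed intervals. Q.E.D.

Call a time *balanced* if $c\ne0$ and $\|X\|\le120M\|c\|$. From a balanced time $t_0$, consider successive phases with starting times $t_n$, amplitudes $\rho_n$ and errors $e_n$. Call them *quiet* if $e_n\le\eta_0\rho_n/7$.

**Lemma 4.** As long as the phases are quiet:

(a) $\|X(t_n)\|\le V\rho_n/2$.

(b) If $\rho_{n+1}\le2\rho_n$ for some $n\ge4$, then $\rho_{l+1}\le0.51\rho_l$ for all $l\ge n+3$.

(c) If $\mathcal T$ is mortal, there are $n_2$ and $\eta_2>0$ with the following property. If $e_n\le\eta_2\rho_n$ and $\|c\|<1$ in phases $0,\dots,n_2$, then $\rho_{n+1}\le2\rho_n$ for some $4\le n\le n_2$.

*Proof.* Since $\rho_{n-1}\le3\rho_n$, Lemma 3(b) applies for $n\ge1$ with $e'=2e_{n-1}$. For $n\le3$, Lemma 3(a) gives $\|X(t_n)\|\le(27\cdot120+117)M\rho_n$.

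For $n\ge4$, by induction, every bank has been erased at one of the times $t_{n-2},t_{n-1},t_n$. Hence $\|X(t_n)\|\le\min(37M\rho_n,\,6.5M)$. This proves (a) and shows that Lemma 3(c) applies for $n\ge4$.

Let $\zeta_n$ be the vector $\zeta$ of phase $n$. Then

$$\zeta_{n+1}=\operatorname{sat}\big(\mu_n(\Phi(\zeta_n)+\epsilon_n)\big),\qquad\mu_n=\frac{\Lambda\rho_n}{\rho_{n+1}}\ge0.99. \tag{6}$$

For $n\ge5$ this gives $r_n\ge0.485$, together with the following implications:

- If $z_n\le0.2$, or $\chi_n\ge0.8$, or $r_n=1$, then $z_{n+1}=0$.
- If $z_n>0.2$, then $w_{n+1}=1$. If $z_n=0$, then $w_{n+1}=0$.
- If $w_n=0$, then $\rho_{n+1}\le0.51\rho_n$.

In (b) we have $\mu_n\ge\Lambda/2$, so $r_{n+1}=1$. Thus $z_l=0$ for $l\ge n+2$ and $w_l=0$ for $l\ge n+3$, as required.

For (c), take $n_2=n_1+8$, and suppose $\rho_{n+1}>2\rho_n$ for all $4\le n\le n_2$. The implications force $z_n>0.2$ and $\chi_n<0.8$ for $5\le n\le n_2-2$. Hence $w_n=1$ for $6\le n\le n_2-1$. For these $n$, Lemma 3(c) gives $\mu_n=1+O(\eta_2)$ and $\epsilon_n=O(\eta_2)$.

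For small $\eta_2$, the sequence $\zeta_6,\dots,\zeta_{n_1+6}$ therefore stays within $0.1$ of an exact orbit of $\operatorname{sat}\circ\,\Phi$. This contradicts Lemma 1(a). Q.E.D.

### D. Almost Sure Behavior

We use the following consequence of Lévy's zero–one law. Suppose that a.s., at infinitely many times, the conditional probability that a given condition holds now or later is at least a fixed positive number. Then the condition holds infinitely often a.s.

**Lemma 5.** There is a constant $N_1$ such that a.s. $\|\hat\theta_k\|\le N_1a_k$ infinitely often.

*Proof.* By (2) and Theorem 2(a), $d(\hat\theta_k)\to0$ a.s., so eventually $\|\hat\theta_k\|\le2$. It suffices to show that from any such state, the desired inequality holds at some index $k'\ge k$ with conditional probability at least $1/2$. Fix a small $\eta>0$.

First consider a time $t_0$ with $0<S=\|\theta(t_0)\|\le2$. Wait for time $S$, and then until either $\|\theta\|\le S/2$ or the time is balanced. We claim that the wait lasts at most $C_1S$, for a constant $C_1$, provided the noise level stays below $\eta S$.

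Indeed, after time $t_0+S$ we have $d(\theta)\le2\eta S$ and error $e=O(\eta S)$. Also $\|X(t_0+S)\|=O(S)$. Until a balanced time, $\|c\|\le\|X\|/(120M)<1$. Let $\bar X$ be the supremum of $\|X\|$ over the wait, starting from a time $t'\ge t_0+S$. Lemma 2 gives

$$\|X(t)\|\le\big(\|X(t')\|-(t-t')\big)^++\bar X/5+14Me.$$

Taking the supremum bounds $\bar X$. It follows that $\|X(t)\|\le\|X(t')\|/4+18Me$ once $t-t'\ge\|X(t')\|$. A bounded number of repetitions proves the claim. If the wait ends at a balanced time with $\|\theta\|>S/2$, then $\|c\|\ge S/24$ there.

Starting at $\tau_k$, repeat such waits as long as each halves the norm. If one ends otherwise, continue with successive phases. Assign scale $S$ to a wait and scale $\rho_n$ to a phase. Stop with *success* when the next scale is at most $N_0a_k$. Stop with *failure* if the noise level in a wait or phase exceeds $\eta$ times its scale.

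In the absence of failure, the phases are quiet. To see this, note that Theorem 2(a) gives $d(\theta)=O(\eta\rho_n)$ at the start of the first two phases. Every phase with $n\ge1$ lasts at least $0.9\rho_n$, so it ends with $d(\theta)\le2\eta\rho_n\le6\eta\rho_{n+1}$. Theorem 2(b) then gives $e_n=O(\eta\rho_n)$.

The scales of the waits decrease geometrically. By Lemma 4(b), apart from a bounded number of terms, the scales of the phases first increase geometrically and then decrease geometrically. All scales used lie in $[N_0a_k,2]$. So the procedure stops, the scales have sum $O(1)$, and their reciprocals have sum $O(1/(N_0a_k))$.

Summing the conditional bounds (2), we find that the probability of failure is $O(1/(\eta^2N_0))$. This is below $1/2$ for large $N_0$.

At a success, with index $k'$, we have $\|\hat\theta_{k'}\|=O(N_0a_k)$; after a phase this uses Lemma 4(a). Finally, (A1) gives $\log(a_i/a_{i+1})\le a_i/a$. Since the elapsed time is $O(1)$, it follows that $a_k=O(a_{k'})$. Q.E.D.

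*Proof of Theorem 1.* Part (c) is Lemma 5.

*Part (a).* Fix a sample path on which Lemma 5 holds and $\nu([t,\infty))\to0$. By Theorem 2, $v\to0$ and the error on $[t,\infty)$ tends to zero. Put $C_2=2(3\Lambda)^{n_2+4}$, and fix $0<\rho_*<1/C_2$.

By Lemma 5, there are arbitrarily late times at which

$$\|c\|<\rho_*,\qquad\|X\|\le\rho_*. \tag{7}$$

Suppose $\|c\|$ subsequently reaches $\rho_*$. At the first such time, $\|c\|\le2\rho_*$, and Lemma 2 shows that the time is balanced. Since $\rho_n\ge3^{-n}\rho_*$, any fixed number of the ensuing phases have arbitrarily small relative error if we start late enough.

Lemma 4(c) and (b) show that the amplitudes contract from phase $n_2+3$ on. By Lemma 4(a), condition (7) is restored after a fixed number of phases. In the meantime, $\|c\|\le C_2\rho_*$.

Repeating this argument gives $\limsup\|c\|\le C_2\rho_*$. Since $\rho_*$ is arbitrary, $c\to0$. Lemma 2 then gives $X\to0$.

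*Part (b).* Let $\theta^\sharp$ have $c=u_0$, $X^0=\zeta^\sharp$, and all other coordinates zero. Fix a small $\eta>0$ and then a large $N_2\ge1/\eta$.

Suppose $\|\hat\theta_k\|\le N_1a_k$. We claim that, with conditional probability bounded below independently of $k$,

$$\|\hat\theta_{k+p}-N_2a_k\theta^\sharp\|\le a_k,\quad\text{with the clock in quadrant }0. \tag{8}$$

Fix a basis of $\mathbb R^p$ consisting of sign vectors. The next $p$ perturbations equal these vectors, in order, with probability $2^{-p^2}$. Each step is then $a_k$ times a basis vector times a conditionally Gaussian coefficient. This coefficient has bounded mean, and its variance is bounded above and away from zero. The event (8) holds if the coefficients fall in suitable intervals of fixed length within a bounded range. This proves the claim.

On (8), start successive phases at $\tau_{k+p}$. Then $\rho_0\ge N_2a_k/2$ and $\zeta_0=\zeta^\sharp+O(\eta)$. Suppose the noise level in phase $n$ is at most $\eta(2B)^{-n}\rho_n$. We argue inductively, as long as $\|c\|<1$.

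Banks 1, 2 and 3 start with size $O(\eta\rho_0)$, so Lemma 3(c) and (6) apply from $n=0$. The distance $d(\theta)$, the clock offset and the erased banks are reset in every phase, by Theorem 2(a) and Lemma 3. Thus, in phase $n$,

$$e+e'=O\big(\eta(2B)^{-n}\rho_n\big),$$

with a constant independent of $n$.

We have $w_0=1-O(\eta)$. Provided $w_1=\dots=w_n=1$, Lemma 3(c) gives, through step $n$,

$$\mu_n=1+O(\eta(2B)^{-n}),\qquad\zeta_{n+1}=\operatorname{sat}\Phi(\zeta_n)+O(\eta(2B)^{-n}).$$

Lemma 1(b) yields $\chi_n\le0.1$, and also $r_n\le0.6$. If $z_n\ge0.9$, then $\Phi_z(\zeta_n)\ge1.4$, so (6) gives $z_{n+1}=w_{n+1}=1$. This closes the induction. In particular,

$$\rho_{n+1}\ge\Lambda\rho_n/2=8B^2\rho_n,$$

and $\|c\|$ must eventually reach one.

By (2), the probability that the assumed noise bound fails before then is at most a constant times

$$\sum_{n\ge0}\frac{a_k(2B)^{2n}}{\eta^2(8B^2)^nN_2a_k}=\frac2{\eta^2N_2}.$$

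For large $N_2$, this probability is below $1/2$.

Every return in Lemma 5 is therefore followed by $\|\hat\theta_{k'}\|\ge1$ with conditional probability bounded below. Hence this happens infinitely often a.s. Since $d(\hat\theta_k)\to0$, the upper limit is exactly one. Q.E.D.

*Comment 1:* On the cells touching the minimizer, condition (v) of [14] requires each $g_l$ to have the sign of $\theta_l$. The formula for $g_i$ preceding (3) shows that all our losses violate this requirement, including those on which DSPSA converges.

*Comment 2:* Gaussianity is used only to obtain (8). Parts (a) and (c) hold for any conditionally centered measurement noise with bounded conditional variance.

### E. Consequences

Fix $p\ge p_0$, rational parameters in (A1) and (A2), and a rational initial guess.

**Corollary 1.** No algorithm decides whether DSPSA converges a.s. to the minimizer of a given admissible loss. This remains true under the promise that the probability of convergence is zero or one.

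*Proof.* By Theorem 1, such an algorithm would decide mortality, contrary to [8]. Q.E.D.

**Corollary 2.** There is no computable function $k_0$ of the description length of $L$ such that

$$P\{\|\hat\theta_k\|>1/2\text{ for some }k\ge k_0\}\le1/2$$

for every admissible $L$ on which DSPSA converges a.s. to the minimizer.

*Proof.* Suppose there were one. Given $\mathcal T$, compute $L$ and $k_0$, and run two searches in parallel. The first seeks a bound on the length of all runs of $\mathcal T$. Each proposed bound can be checked on finitely many tape segments.

The second seeks $k_1$ with $P\{\max_{k_0\le k\le k_1}\|\hat\theta_k\|>1/2\}>1/2$. Split this event according to the perturbations and the cells visited. Its probability becomes an effectively enumerable sum of weighted Gaussian measures of polyhedra with algebraic coefficients, so it can be approximated from below.

If $\mathcal T$ is mortal, only the first search succeeds. Otherwise, by Theorem 1(b), only the second succeeds. This decides mortality. Q.E.D.

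## IV. Comparison with Earlier Undecidability Results

The closest earlier result is that of Blondel et al. [2], who use Hooper's theorem to prove that global convergence and stability of saturated linear systems are undecidable. Lemma 1 follows their strategy and the stack coding of Siegelmann and Sontag [11]. We need the search and the interpreter to obtain a fixed dimension and an orbit that tolerates errors. Computation by piecewise constant velocity fields goes back to Asarin et al. [1], and undecidability of stability for hybrid systems of this kind appears in [10].

Gamarnik [6] proves undecidability of stability for constrained random walks, through walks that simulate a counter machine deterministically. Gamarnik and Katz [7] prove it for a fluid Skorokhod problem with a given initial state. They identify the control of a random trajectory for infinite time as the obstacle to a stochastic version. In other settings, noise is known to remove noncomputability [3].

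In the constructions of [1], [2], [6], [7] and [10], the dynamics can be chosen directly. Here the algorithm is fixed, and only a convex loss can be chosen. Theorem 2 bridges this gap. Its last term in $L_0$ acts on $N$ auxiliary coordinates at once but only once on $x$. The programmed motion can therefore outweigh the restoring force that convexity imposes.

Theorem 1 also holds from every initial guess with nondegenerate noise. The computation expands fast enough for the relative noise to become negligible, and Lemma 5 supplies infinitely many opportunities to start it.

## V. Conclusion

For polyhedral convex losses in sufficiently large fixed dimension, with power-law gains and Gaussian noise, a.s. convergence of DSPSA has no decidable characterization. Every decidable sufficient condition must therefore miss some convex losses on which the algorithm converges.

The dimension $p_0$ produced by the proof is very large, and we have not estimated it. Convexity here means that the lattice values extend to a convex function on $\mathbb R^p$. We do not know whether convergence is decidable in small dimensions, or for more rigid classes such as integrally convex losses.
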